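# SUBEXPONENTIAL AVERAGE COST OF FOLLOWING THE NEWTON TRAJECTORY OF A RANDOM POLYNOMIAL SYSTEM

Claude

*Autonomous unpublished manuscript*

## Abstract

The differential equation $\dot x=-J(x)^{-1}f(x)$, where $J$ is the Jacobian of $f$, associates one particular zero of $f$ with a starting point. We estimate the cost of reaching that zero from the origin when $f$ consists of $n$ complex polynomials in $n$ unknowns, all of degree $d\ge2$, with the Kostlan Gaussian distribution. A Taylor series method with a rigorous step control is shown to follow the trajectory in $(nd)^{O(\sqrt n)}$ steps on average. It stops at a point from which Newton's method converges quadratically to the required zero. The previous bound, obtained by Armentano and Shub for a low order method, is proportional to the Bézout number $d^n$. In exact arithmetic our expected cost is polynomial in the size of the input whenever $d\ge\sqrt n$. Whether this is so for all degrees remains open.

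## 1. Introduction

A system of nonlinear equations $f(x)=0$ may have many solutions, and an iteration started far from all of them may reach any one of them, or none. Davidenko's equation [11],

$$\dot x(t)=-J(x)^{-1}f(x),\qquad x(0)=x_0, \tag{1.1}$$

offers a way of choosing between them. Its solution, the continuous Newton trajectory, satisfies $f(x(t))=e^{-t}f(x_0)$, and when it converges its limit $x^*$ is a zero determined by $x_0$. Abbott and Brent [1] showed how one integration formula can first keep close to this trajectory and then converge superlinearly to $x^*$. Their convergence rates concern the second stage. In their experiments the expensive problems are those whose trajectories run near points where $J$ is singular, and it is the cost of the first stage that we consider here.

For one complex polynomial, the probable cost of following (1.1) from $x_0=0$ was estimated by Smale [18]. Kim, Martens and Sutherland [14] later related the cost of such paths to the critical values near them. For systems the question was taken up by Armentano and Shub [2]. If $f$ consists of $n$ Gaussian random polynomials of degree $d$, with

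$$N=n\binom{n+d}{d}$$

coefficients in all, their Theorem 3 bounds the expected number of Newton steps by

$$O\big(d^{\,n}\,(ndN)^{3/2}\big). \tag{1.2}$$

This is polynomial in $N$ when $d\ge n^{1+\varepsilon}$, but is exponential in $n$ for fixed $d$. The factor $d^n$ arises because the trajectory is one of $d^n$ branches of an algebraic function, and the costs of all the branches are added. Armentano and Shub raise the possibility that the true cost is polynomial in all dimensions. Other homotopies, analysed by Beltrán and Pardo [5], Bürgisser and Cucker [9] and Lairez [15], find some zero in polynomial average time. They do not find the zero selected by (1.1).

We prove that the same trajectory, for the same distribution, can be followed in an expected number of steps at most

$$(nd)^{O(\sqrt n)}, \tag{1.3}$$

and with an expected number of arithmetic operations at most $N(nd)^{O(\sqrt n)}$. The cost is thus subexponential in $n$ for each fixed degree, and polynomial in $N$ for $d\ge\sqrt n$. This falls short of a polynomial bound in all dimensions. It is also a bound for a method of high order, and we do not prove it for the low order method of [2]. The relative merit of high order methods is posed as a problem by Beltrán and Shub [6, Problem 2].

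The proof starts from the fact, used for step control in [1, §5] and underlying Branin's method [8], that the trajectory lies on the curve along which $f(x)$ is parallel to $f(x_0)$. This curve is defined by $n-1$ of the equations, after a rotation. The remaining equation measures progress along the curve and is independent of it. We show that, with overwhelming probability, this last polynomial is not almost constant on any arc of appreciable diameter. It follows that in a short interval of time a branch can become entangled with only $(nd)^{O(\sqrt n)}$ others.

Section 2 describes the random systems and establishes the existence of the trajectory. Section 3 gives the method and bounds its number of steps in terms of the branching of the solution. Section 4 contains the main argument, which is the study of the curve. The results are combined in Section 5, where an example shows that (1.3) cannot hold for every system.

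## 2. The differential equation

### 2.1. Random systems

Throughout, $n,d\ge2$ and $\Lambda=nd$. The letters $C,C_1,\dots$ and the constants implied by $O(\cdot)$ are absolute. Vector norms are Euclidean, and $\sigma(A)$ is the least of the $\min(m,m')$ singular values of an $m\times m'$ matrix $A$.

Let $\mathcal H$ be the space of forms of degree $d$ in $X=(X_0,\dots,X_n)$, with the orthonormal basis $\binom d\alpha^{1/2}X^\alpha$. A *standard* element of $\mathcal H^m$ has independent coordinates with density $\pi^{-1}e^{-|z|^2}$. This is the Kostlan distribution. We use the following familiar properties (see [7]).

The norm and the distribution are invariant under unitary changes of $X$. We have $|u(X)|\le\|u\|\,\|X\|^d$, and the norm of a product of forms is at most the product of their norms. A standard $u$ has covariance $\langle X,Y\rangle^d$. For a standard $F\in\mathcal H^m$ and a unit vector $X$, the entries of $F(X)$ and of $DF(X)|_{X^\perp}$ are independent, with variances $1$ and $d$ respectively.

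For $F\in\mathcal H^m$, $m\le n$, put

$$\|F\|_\infty=\max_{\|X\|=1}\|F(X)\|,\qquad \kappa(F)=\min_{\|X\|=1}\big\{\|F(X)\|+\sigma(DF(X))\big\}.$$

Since $(1+2/d)^d<8$, Cauchy's estimates show that, for $\|X\|\le1+1/d$,

$$\|F(X)\|\le8\|F\|_\infty,\quad \|DF(X)\|\le8d\|F\|_\infty,\quad \|D^2F(X)\|\le32d^2\|F\|_\infty. \tag{2.1}$$

A *chart* of projective space $\mathbb P^n$ is obtained by making a unitary change of coordinates and setting $X=(1,y)$, $y\in\mathbb C^n$. We then write $F(y)$ for $F(1,y)$. In every chart

$$F(y)=0\quad\text{implies}\quad \sigma(D_yF(y))\ge\kappa(F). \tag{2.2}$$

Indeed, $DF(X)X=0$ at a zero. Any combination $(a_0,a)$ of the rows of $DF(X)$ therefore has $|a_0|\le\|a\|\,\|y\|$, and so $\sigma(D_yF)\ge\sigma(DF(X))/\|X\|\ge\|X\|^{d-2}\kappa(F)$.

The first lemma is a crude form of an estimate of Szarek [19].

LEMMA 2.1. *Let $A$ be an $m\times n$ matrix, $m\le n$, of independent centred complex Gaussian variables with a common variance at least $1$. The probability that $k$ or more of its singular values are at most $\gamma$ does not exceed $n^k(n\gamma^2)^{k(n-m+k)}$.*

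PROOF. On this event there is a $k$-dimensional space of row vectors $v$ with $\|vA\|\le\gamma\|v\|$. Write a basis as a matrix and choose $k$ columns with the largest minor. By Cramer's rule there is another basis which is the identity in these columns and has entries of modulus at most $1$ elsewhere. Hence $k$ rows of $A$ each lie within $\gamma\sqrt n$ of the span of the other $m-k$ rows. Given those other rows, each of these $k$ events has probability at most $(n\gamma^2)^{n-m+k}$, and they are independent. There are at most $n^k$ choices of rows. ∎

LEMMA 2.2. *Let $F\in\mathcal H^m$ be standard, $m\le n$, and let $M\ge1$, $\eta>0$. Then*

(i) $\Pr(\|F\|_\infty>M)\le\Lambda^{O(n)}e^{-M^2/8}$;

(ii) $\Pr(\|F\|_\infty\le M,\ \kappa(F)\le\eta)\le(\Lambda M)^{O(n)}\eta^2$;

(iii) *if $m=n$, the bound in* (ii) *also holds with $\kappa(F)$ replaced by the minimum of $\|F(X)\|$ over unit vectors with $X_0=0$.*

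PROOF. We may suppose $\eta<1$. There is a net of at most $(Cn/\eta)^{2n}$ unit vectors such that every unit vector is within $\eta$ of a unimodular multiple of one of them.

For (i) take a net of mesh $1/(16d)$. By (2.1) it contains a point with $\|F(X)\|\ge\|F\|_\infty/2$. Now apply Markov's inequality, using $\mathbb E\,e^{\|F(X)\|^2/2}=2^m$.

On the event in (ii) there is a net point at which both $\|F(X)\|$ and $\sigma(DF(X)|_{X^\perp})$ are at most $\gamma=33d^2M\eta$. By Lemma 2.1 the probability of this at a given point is at most $\gamma^{2m}n(n\gamma^2)^{n-m+1}$. Summation over the net gives (ii).

For (iii) the net needs only $(Cn/\eta)^{2n-2}$ points, and each contributes at most $\gamma^{2n}$. ∎

### 2.2. Existence of the trajectory

Let $f\in\mathcal H^n$, write $f(x)=f(1,x)$, and put $c=f(0)$. We take $x_0=0$ and use the variable $s=e^{-t}$. Then $x(t)=\zeta(e^{-t})$, where

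$$f(\zeta(s))=sc,\qquad \zeta(1)=0.$$

Thus $\zeta(s)$ is a zero of $f_s(X)=f(X)-sX_0^dc$, and the zero we require is $x^*=\zeta(0)$.

Put $K(x)=4\cdot6^d(1+\|f\|^2)(1+\|x\|^2)^d$. On the ball of radius $2$ about $x$ the values of $f$ are bounded by $K(x)/4$. Hence $K(x)$ bounds $\|J\|$ and $\|f''\|$ on the ball of radius $1$.

DEFINITION 2.1. A pair $(x,b)\in\mathbb C^n\times\mathbb C^n$ is *certified* if

$$8K(x)^{2n}\|f(x)-b\|<|\det J(x)|^2. \tag{2.3}$$

LEMMA 2.3. *Let $(x,b)$ be certified, and put $K=K(x)$ and $\beta=K^{n-1}/|\det J(x)|$. Then $f(\hat x)=b$ has exactly one solution $\hat x$ within $1/(2\beta K)$ of $x$. It satisfies*

$$\|\hat x-x\|\le2\beta\|f(x)-b\|\le\tfrac14,\qquad |\det J(\hat x)|\ge2^{-n}|\det J(x)|.$$

*Near any certified pair, $\hat x$ is a holomorphic function of $b$ alone. The Newton iterates for $f=b$, started at $x$, are defined and satisfy $\|x_k-\hat x\|\le4^{-2^k}$.*

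PROOF. We have $\|J(x)^{-1}\|\le\beta$ and $\beta K\ge1$. On the stated ball $\|I-J(x)^{-1}J(v)\|\le1/2$. The map $v\mapsto v-J(x)^{-1}(f(v)-b)$ therefore has Lipschitz constant $1/2$ there, and it moves the centre by at most $\beta\|f(x)-b\|\le1/(8\beta K)$. This gives existence, uniqueness and the displayed bounds. Since $\hat x$ is interior to the ball, its dependence on $(x,b)$ follows from the inverse function theorem. The last statement is the Newton–Kantorovich theorem [17, 12.6.2], whose parameter $K\beta^2\|f(x)-b\|$ is at most $1/8$. ∎

We call $\hat x$ the *associated solution*. The next definition gathers the quantities which will enter the cost only through their logarithms.

DEFINITION 2.2. $L=L(f)$ is the least number $L\ge1$ with the following properties, or $\infty$ if there is none.

(a) $\|f\|\le e^L$, and $\|x\|\le e^L$ whenever $f(x)=sc$ with $s\in\mathbb C$, $|s|\le2$.

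(b) $\zeta$ exists on $[0,1]$, and $|\det J(\zeta(s))|\ge e^{-L}$ there.

(c) $\kappa(f_s)\ge e^{-L}$ for $0\le s\le1-e^{-\Lambda^2}$.

THEOREM 2.1. *There is an absolute integer $a\ge1$ such that, for standard $f$ and all $v\ge1$,*

$$\Pr(L>\Lambda^av)\le e^{-\Lambda^2v}.$$

*In particular the trajectory almost surely exists and converges to a simple zero.*

PROOF. Let $M\ge\Lambda^2$. By Lemmas 2.1 and 2.2, except with probability $(\Lambda M)^{O(n)}e^{-M}$, we have $\|f\|_\infty\le M$, $\sigma(J(0))\ge e^{-M}$, and $\|f(X)\|\ge e^{-M}$ for unit vectors with $X_0=0$. Assume these inequalities.

The mean of $\|f(X)\|^2$ on the unit sphere is $\|f\|^2/\dim\mathcal H$, so $\|f\|^2\le NM^2$. If $X$ is a unit zero of $f_s$ with $|s|\le2$, then $\|f(X)\|\le2M|X_0|$. Comparison with the nearest unit vector in the hyperplane $X_0=0$ gives $e^{-M}\le18dM|X_0|$. The solutions in (a) therefore satisfy $\|x\|\le18dMe^M$.

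Put $r=\exp(-C_1\Lambda^2M)$. If $C_1$ is large, $(0,sc)$ is certified for $1-r\le s\le1$. On this interval $\zeta$ exists and $|\det J(\zeta(s))|\ge(2e^M)^{-n}$.

For $0\le s\le1-r$, the system $f_s$ is obtained from $f$ by multiplying its constant terms by $1-s$. Its density with respect to the standard distribution is therefore at most $r^{-2n}$. Also $\|f_s\|_\infty\le2M$, and $\kappa(f_s)$ has Lipschitz constant $(d+1)M$ in $s$. Apply Lemma 2.2(ii) on a grid of spacing $\eta=r^{2n}e^{-M}$. Outside a further event of probability

$$\eta^{-1}r^{-2n}(\Lambda M)^{O(n)}\eta^2=(\Lambda M)^{O(n)}e^{-M},$$

we obtain $\kappa(f_s)>\eta$ throughout $[0,1-r]$. By (2.2) all solutions over this interval have $|\det J|\ge\eta^n$. As they are bounded, $\zeta$ continues to $s=0$.

Thus $L=O(\Lambda^4M)$ except with probability $(\Lambda M)^{O(n)}e^{-M}$. It remains to take $M=\Lambda^Cv$ with $C$ sufficiently large. ∎

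## 3. A single step method

### 3.1. The method

We use Taylor polynomials, and accept a step only when (2.3) holds along its whole length. Step controls of this general kind are known; see Guillemot and Lairez [12].

Start with $(x,s)=(0,1)$. At the $i$th step put $p=\Lambda^{a+1}\lceil\log_2(i+1)\rceil^2$ and proceed as follows.

1. Apply $p$ Newton iterations for $f=sc$ to $x$, obtaining $x'$.
2. Compute the Taylor polynomial $P(z)$, of degree $p$, of the solution of $f(\psi(z))=f(x')+zc$, $\psi(0)=x'$.
3. Among the numbers $\min(s,2^{-k})$, $0\le k\le p$, find the largest $h$ such that $(P(z),(s+z)c)$ is certified for every $z\in[-h,0]$. Replace $(x,s)$ by $(P(-h),s-h)$. If there is no such $h$, leave $(x,s)$ unchanged.

The method stops when $s=0$.

At every stage $(x,sc)$ is certified, with associated solution $\zeta(s)$. This is true initially if $J(0)$ is nonsingular. If a step is accepted, the solution associated with $(x',sc)$ is the limit of the Newton iterates, namely $\zeta(s)$, and continuity in $z$ does the rest. Consequently Newton's method converges quadratically from the final point to $x^*$.

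As in [2] and [7], we count exact operations and comparisons of real numbers. The coefficients of $P$ are found successively by power series arithmetic and by solving linear systems with matrix $J(x')$. After squaring, the test in part 3 asks whether a real polynomial of degree $O(\Lambda p)$ is positive on an interval, and Sturm's theorem decides this. One step therefore takes $N(\Lambda p)^{O(1)}$ operations.

### 3.2. The step length

Suppose $L<\infty$ and put $H=\Lambda L$. Let $R(s)$ be the largest $R\le1$ such that $\zeta$ extends holomorphically, with $J$ nonsingular, to the disc of radius $R$ about $s\in[0,1]$. The function $R$ has Lipschitz constant $1$.

LEMMA 3.1. *We have $R(s)\ge e^{-O(H)}$. If $p\ge CH$ for a suitable $C$, the method accepts a step $h\ge\min(s,R(s)/8)$.*

PROOF. The pair $(\zeta(s),(s+z)c)$ is certified for $|z|\le e^{-O(H)}$, and the first statement follows from Lemma 2.3.

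Write $R=R(s)$. For $|z|<R$ we have $\|\zeta(s+z)\|\le e^L$, and hence $0<|\det J(\zeta(s+z))|\le e^{O(H)}$. Harnack's inequality and (b) give $|\det J(\zeta(s+z))|\ge e^{-O(H)}$ for $|z|\le R/2$. It follows that, for some $C_2$ and all such $z$,

$$(v,b)\text{ is certified if }\ \|v-\zeta(s+z)\|+\|b-(s+z)c\|\le e^{-C_2H}. \tag{3.1}$$

After the Newton iterations, $\|f(x')-sc\|\le e^{O(H)}2^{-p}$. If $C$ is large, the pairs $(\zeta(s+z),f(x')+zc)$ are thus certified for $|z|<R/2$. Their associated solutions form a holomorphic function within $e^{O(H)}2^{-p}$ of $\zeta(s+z)$. By uniqueness its value at $0$ is $x'$, so it is $\psi$.

Cauchy's estimates now give $\|P(z)-\psi(z)\|\le(e^L+1)2^{-p}$ for $|z|\le R/4$. By (3.1), every trial value $h\le R/4$ passes the test. Since $R\ge e^{-O(H)}$, some $2^{-k}$ with $k\le p$ lies in $(R/8,R/4]$. ∎

The hypothesis on $p$ holds for $i\ge i_0=2^{\sqrt{CL/\Lambda^a}}$. From then on every step but the last covers an interval on which $\int ds/R\ge1/9$. The number $S$ of steps therefore satisfies

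$$S\le i_0+2+9\int_0^1\frac{ds}{R(s)}. \tag{3.2}$$

By Theorem 2.1, each moment of $i_0$ is bounded independently of $n$ and $d$.

### 3.3. Sheets

Let $\mathcal C=\{(x,s):f(x)=sc,\ |s|<2\}$. By (a) its projection to the $s$-plane is proper. The fibres are compact analytic sets, and so are finite. Over any disc, each connected component of $\mathcal C$ is consequently a finite branched covering (see [10]). Its *number of sheets* is the number of zeros of $f-sc$ in it, counted with multiplicity. This number is independent of $s$, and is at most $d^n$ by Bézout's theorem.

THEOREM 3.1. *Let $L<\infty$, let $I=[s_0-\delta,s_0+\delta]\subset[0,1]$, and suppose $s_0\le1-e^{-\Lambda^2}$. If the component of $\mathcal C$ over $|s-s_0|<3\delta$ which contains the trajectory has $q$ sheets, then*

$$\int_I\frac{ds}{R(s)}=O(qH^2).$$

PROOF. Let $\Delta(s)$ be the product of the values of $\det J$ at the $q$ points over $s$. This function is holomorphic and bounded by $e^{O(qH)}$. By (c) and (2.2), $|\Delta(s_0)|\ge e^{-qnL}$. Jensen's formula shows that $\Delta$ has $O(qH)$ zeros $z_l$ in $|s-s_0|\le2\delta$.

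Over a disc free of zeros of $\Delta$ the component is unbranched and $J$ is nonsingular. Hence, for $s\in I$,

$$R(s)\ge\min\big(\delta,\ \min_l|s-z_l|\big).$$

Together with $R(s)\ge e^{-O(H)}$, this shows that each $z_l$ contributes $O(H)$ to the integral. The term $\delta$ contributes at most $2$. ∎

Taking $I=[0,1]$ and $q\le d^n$, we deduce from (3.2) and Theorem 2.1 that

$$(\mathbb E\,S^4)^{1/4}\le d^n\Lambda^{O(1)}. \tag{3.3}$$

This is the counterpart of (1.2). To improve it we must show that the components over small discs have few sheets.

## 4. The curve containing the trajectory

In this section $n\ge n_0$, where $n_0$ is a sufficiently large absolute constant. Inequalities which hold for large $n$ are used without comment. We put

$$\tau=\Lambda^{-17},\qquad j=\lfloor\sqrt n/3\rfloor,\qquad \rho=\tau/(8j).$$

In a given chart, $B(r)$ is the ball $\|y\|<r$.

For $F\in\mathcal H^{n-1}$ let $\Gamma$ be the set $F=0$ in $\mathbb P^n$. When $\kappa(F)>0$ it is a smooth complex curve, and for standard $F$ this is almost surely the case. Unless otherwise stated, areas are Euclidean areas in the chart. We shall use Lelong's inequality [10]: the part of a complex curve within distance $\varepsilon$ of one of its points has area at least $\pi\varepsilon^2$.

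### 4.1. Local area

We first count zeros by truncating a Taylor series and applying Bézout's theorem, a device familiar from the work of Yomdin [20]. The exponent in the count is the number of nearly singular directions, which may be much less than $n$.

LEMMA 4.1. *Let $G$ be a holomorphic map from $B(1/d)$ to $\mathbb C^n$, with $\|G\|$, $\|DG\|$ and $\|D^2G\|$ at most $\Lambda^5$. Suppose that $k$ singular values of $DG(0)$ are at most $\Lambda^{-2}$, and that the others are larger. If $\ell\ge\Lambda$, then $G$ has at most $(C\ell)^k$ zeros $y\in B(3\tau)$ with $\sigma(DG(y))\ge e^{-\ell}$.*

PROOF. We may suppose there is such a zero, so that $\|G(0)\|\le3\Lambda^{-12}$. After unitary changes in domain and range, write $y=(y',y'')$ and $G=(G',G'')$. Here $y'$ and $G'$ have $k$ components, and $DG''(0)=(0,T)$ with $\|T^{-1}\|\le\Lambda^2$.

Put $r=\Lambda^{-8}$. For $\|y'\|,\|y''\|\le r$ we have $\|DG(y)-DG(0)\|\le2\Lambda^{-3}$. The map

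$$y''\mapsto y''-T^{-1}G''(y',y'')$$

has Lipschitz constant $2/\Lambda$, and its values have norm at most $\Lambda^2(3\Lambda^{-12}+4\Lambda^{-11})<r/2$. Thus $G''=0$ has a unique solution $y''=\phi(y')$, and $\phi$ is holomorphic. This settles the case $k=0$.

Otherwise put $g(y')=G'(y',\phi(y'))$. Then $\|g\|\le\Lambda^5$ for $\|y'\|<r$, and $\|D^2g\|\le\Lambda^{22}$ for $\|y'\|\le r/2$. The zeros to be counted give distinct zeros of $g$. At each of them $\|Dg^{-1}\|\le e^\ell$, because $Dg^{-1}$ is a block of $DG^{-1}$.

Let $\varepsilon=e^{-\ell}\Lambda^{-22}/2$. At distance $t\le2\varepsilon$ from one of these zeros, $\|g\|\ge e^{-\ell}t/2$. The balls of radius $\varepsilon$ about them are therefore disjoint, and $\|g\|\ge e^{-\ell}\varepsilon/2$ on their boundaries.

The Taylor polynomial $g_D$ of degree $D$ differs from $g$ by at most $\Lambda^52^{-D}$ for $\|y'\|\le r/2$. For some $D=O(\ell)$ this is less than $e^{-\ell}\varepsilon/2$. By Rouché's theorem for holomorphic maps, $g_D$ then has an isolated zero in each ball. By Bézout's theorem it has at most $D^k$ isolated zeros. ∎

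In a given chart let $A$ be the area of $\Gamma\cap B(3\tau)$, and let $k(F)$ be the number of singular values of $D_yF(0)$ which are at most $\Lambda^{-2}$. For standard $F$, Lemma 2.1 gives

$$\Pr(k(F)\ge k)\le\Lambda^{-2k^2}. \tag{4.1}$$

LEMMA 4.2. *If $\|F\|_\infty\le\Lambda^2$ and $\kappa(F)\ge e^{-\Lambda^2}$, then $A\le\Lambda^{O(k(F)+1)}$. For standard $F$ and $i\le j$ we have $\mathbb E\,A^i\le\Lambda^{O(n)}$.*

PROOF. At each point of $\Gamma$ some coordinate of the unit tangent vector, say the $\nu$th, has modulus at least $n^{-1/2}$. Hence $A$ is at most $n$ times the sum over $\nu$ of the integral, over $|\alpha|<3\tau$, of the number of such points with $y_\nu=\alpha$.

These points are zeros of $G=(F,y_\nu-\alpha)$, and at them $\sigma(DG)\ge e^{-\Lambda^2}/(3\sqrt n)$. To see this, consider a unit vector. If its component normal to $\Gamma$ has length at least $1/(3\sqrt n)$, use (2.2). If not, its $\nu$th coordinate has modulus at least $1/(3\sqrt n)$.

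At most $k(F)+1$ singular values of $DG(0)$ are less than or equal to $\Lambda^{-2}$. The first statement now follows from (2.1) and Lemma 4.1, with $\ell=2\Lambda^2$.

By Lemma 2.2 the two hypotheses fail with probability at most $\Lambda^{O(n)}e^{-2\Lambda^2}$. Even then $A\le d^n$ almost surely, by the same slicing and Bézout's theorem. Using (4.1), we obtain

$$\mathbb E\,A^i\le\sum_{k\ge0}\Lambda^{Cj(k+1)-2k^2}+d^{nj}\Lambda^{O(n)}e^{-2\Lambda^2}\le\Lambda^{O(n)}.\qquad ∎$$

### 4.2. General position

A polynomial of low degree need not take independent values at $j$ given points, since they might, for example, be collinear. We show that this difficulty does not arise on $\Gamma$.

For points $y_1,\dots,y_i$ of a chart, let $\sigma(y_1,\dots,y_i)$ be the least singular value of the matrix with columns $Y_l=(1,y_l)$. Call the points *separated* if their mutual distances are at least $\rho$.

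We need the Kac–Rice formula in the following form. Let $\Omega$ be an open set of $i$-tuples $\mathbf y$ on which $\sigma(\mathbf y)>0$. Let $\varpi(\mathbf y)$ be the density at $0$ of $(F(y_1),\dots,F(y_i))$, and put

$$W=\prod_{l=1}^i\det\big(D_yF(y_l)D_yF(y_l)^*\big).$$

For standard $F$ and measurable $\Phi(F,\mathbf y)\ge0$,

$$\mathbb E\int_{\Gamma^i\cap\Omega}\Phi=\int_\Omega\varpi(\mathbf y)\,\mathbb E_{\mathbf y}[\Phi W]\,d\mathbf y. \tag{4.2}$$

The integral on the left is with respect to the product of the area measures, and $\mathbb E_{\mathbf y}$ denotes expectation given $F(y_1)=\dots=F(y_i)=0$. This is the coarea formula applied to the two projections of the manifold of pairs $(F,\mathbf y)$; see [7, §13.2] and [3, Chapter 6].

The weight $W$ has high degree, but the next lemma shows that it cannot concentrate the distribution.

LEMMA 4.3. *Let $Q\in\mathcal H$ vanish at $y_1,\dots,y_i$, with $\|Q\|\le2$, and let $Z\in\mathbb C^{n+1}$ satisfy $Q(Z)\ne0$. Then for $t>0$,*

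$$\mathbb E_{\mathbf y}\big[\,W\cdot\mathbf 1\{\|F(Z)\|\le t|Q(Z)|\}\,\big]\le(2t)^{2(n-1)}\,\mathbb E_{\mathbf y}W.$$

PROOF. Under the conditional distribution, $F=F^\perp+\xi Q/\|Q\|$, where $\xi\in\mathbb C^{n-1}$ is standard Gaussian and independent of $F^\perp$. Fix $F^\perp$. By the Cauchy–Binet formula, $W$ is a sum of squared moduli of polynomials in $\xi$.

Every polynomial $P$ satisfies Bargmann's inequality [4],

$$|P(\xi)|^2e^{-\|\xi\|^2}\le\mathbb E|P|^2,$$

as follows from expansion in monomials and the Cauchy–Schwarz inequality. The probability density proportional to $We^{-\|\xi\|^2}$ is therefore at most $\pi^{-(n-1)}$. The event in question confines $\xi$ to a ball of radius $2t$. Integrating over this ball, and then over $F^\perp$, gives the result. ∎

THEOREM 4.1. *Let $F$ be standard, fix a chart, and let $0<\theta\le\Lambda^{-20}$. The probability that $\|F\|_\infty\le\Lambda^2$ and that some separated points $y_1,\dots,y_j$ of $\Gamma\cap B(2\tau)$ satisfy*

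$$\sigma(y_1,\dots,y_j)<\theta^j$$

*is at most $\Lambda^{O(n)}\theta^n$. The implied constant does not depend on $\theta$.*

PROOF. For $2\le i\le j$, let $\mathcal A_i$ be the set of $(i-1)$-tuples $\mathbf y$ from $\Gamma\cap B(3\tau)$ with two properties. First, $\sigma(\mathbf y)>\theta^{i-1}/2$. Second, some $y\in\Gamma\cap B(3\tau)$, at distance at least $\rho/2$ from each point of $\mathbf y$, satisfies $\sigma(\mathbf y,y)\le2\theta^i$.

Suppose the event of the theorem occurs, and let $i$ be the least index with $\sigma(y_1,\dots,y_i)<\theta^i$. Then $i\ge2$. Moving each of $y_1,\dots,y_{i-1}$ to any point of $\Gamma$ less than $\theta^{j+1}$ away produces a member of $\mathcal A_i$. By Lelong's inequality,

$$\operatorname{meas}\mathcal A_i\ge\theta^{2j(j+1)}. \tag{4.3}$$

We shall show that the expected measure is much smaller.

Fix $\mathbf y$ with the first property. Let $E$ be the span of $Y_1,\dots,Y_{i-1}$, and choose a $\theta^i$-net $\mathcal N$ of the ball of radius $2$ in $E$, with at most $(5\theta^{-j})^{2j}$ points. For each $l<i$ choose a linear form $\phi_l$ of norm $1$ which vanishes at $Y_m$ for $m<i$, $m\ne l$, and satisfies $|\phi_l(Y_l)|\ge\theta^{i-1}/2$. In the coordinates of the chart put

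$$Q_{l\nu}(X)=\phi_l(X)\,(X_\nu-y_{l\nu}X_0)\,X_0^{d-2},\qquad 1\le\nu\le n,$$

where $y_{l\nu}$ is the $\nu$th coordinate of $y_l$. These forms vanish at all the points of $\mathbf y$ and have norm at most $2$. They and $\mathcal N$ depend only on $\mathbf y$.

Now suppose that $\|F\|_\infty\le\Lambda^2$ and that $y$ is as in the second property. Put $Y=(1,y)$. Some combination of $Y_1,\dots,Y_{i-1},Y$, with a unit vector of coefficients, has norm at most $2\theta^i$. By the first property the coefficient of $Y$ is not zero. Dividing by it gives

$$Y=\sum_{l<i}\lambda_lY_l+e,\qquad \|e\|\le2\theta^i(1+j\mu),\qquad \mu=\max_l|\lambda_l|.$$

The zeroth coordinate shows that $j\mu\ge1/2$. With $\omega=\mu\theta^{i-1}$, we therefore have $\|e\|\le6j\theta\omega$ and $\theta^i\le2j\theta\omega$.

Choose $l$ with $|\lambda_l|=\mu$. Then

$$2\ge|\phi_l(Y)|\ge\omega/2-6j\theta\omega,$$

so $\omega\le5$. Approximating the orthogonal projection of $Y$ on $E$, we find $Z\in\mathcal N$ with

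$$\|Y-Z\|\le8j\theta\omega\le40j\theta.$$

Choose a coordinate $\nu$ in which $y$ and $y_l$ differ by at least $\rho/(2\sqrt n)$. The three factors of $Q_{l\nu}(Z)$ then have moduli at least $\omega/4$, $\rho/(4\sqrt n)$ and $1/2$. On the other hand $F(Y)=0$, so (2.1) gives $\|F(Z)\|\le64dj\Lambda^2\theta\omega$. The factor $\omega$ cancels, and we obtain

$$Q_{l\nu}(Z)\ne0,\qquad \|F(Z)\|\le\Lambda^{O(1)}\theta\,|Q_{l\nu}(Z)|.$$

Apply Lemma 4.3 to each possible triple $(l,\nu,Z)$, and integrate by means of (4.2). This yields

$$\mathbb E\big[\operatorname{meas}\mathcal A_i\cdot\mathbf 1\{\|F\|_\infty\le\Lambda^2\}\big]\le jn(5\theta^{-j})^{2j}\,(\Lambda^{O(1)}\theta)^{2(n-1)}\,\mathbb E\,A^{i-1}.$$

By Lemma 4.2, (4.3) and Markov's inequality, the probability in the theorem is at most

$$\Lambda^{O(n)}\,\theta^{\,2(n-1)-2j^2-2j(j+1)}.$$

Since $j\le\sqrt n/3$, the exponent of $\theta$ is at least $n$. ∎

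### 4.3. Curves through the starting point

The net used in Lemma 2.2 provides at most $\Lambda^{C_3n}$ charts whose balls $B(\tau/2)$ cover $\mathbb P^n$. Let $C_4\ge20$ be a further constant, and put $\theta=\Lambda^{-C_4}$.

DEFINITION 4.1. $F$ is *tame* if $\|F\|_\infty\le\Lambda^2$, $\kappa(F)\ge e^{-\Lambda^2}$, and there is a family of at most $\Lambda^{C_3n}$ charts with the following properties. Their balls $B(\tau/2)$ cover $\mathbb P^n$. In each of them $k(F)\le C_4\sqrt n$, and all separated points $y_1,\dots,y_j$ of $\Gamma\cap B(2\tau)$ satisfy $\sigma(y_1,\dots,y_j)\ge\theta^j$.

Tameness is a semialgebraic property and is unitarily invariant. By Lemma 2.2, (4.1) and Theorem 4.1, we can fix $C_4$ so large that a standard $F$ is tame except with probability $\Lambda^{-10n}$.

The curve of interest to us passes through the origin. Let $\Pr_0$ and $\mathbb E_0$ refer to the standard distribution conditioned on $F(0)=0$.

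LEMMA 4.4. *If $\mathcal B\subset\mathcal H^{n-1}$ is measurable and unitarily invariant, then $\Pr_0(\mathcal B)^2\le n\Pr(\mathcal B)$.*

PROOF. Use the projective form of (4.2), with $i=1$ and $\Phi=\mathbf 1_{\mathcal B}$. By invariance the integrand on the right is constant. On the left, the Fubini–Study area of $\Gamma$ is almost surely a constant, determined by its degree [10]. Dividing by the same identity for $\Phi=1$ gives

$$\Pr(\mathcal B)=\mathbb E_0[\mathbf 1_{\mathcal B}W]/\mathbb E_0W.$$

The Cauchy–Schwarz inequality now gives $\Pr_0(\mathcal B)^2\le\Pr(\mathcal B)\,\mathbb E_0W\,\mathbb E_0W^{-1}$.

Orthogonalizing the rows of $D_yF(0)$ expresses $W/d^{n-1}$ as a product of independent gamma variables with shape parameters $2,\dots,n$. Hence $\mathbb E_0W\,\mathbb E_0W^{-1}=\prod_{i=2}^n i/(i-1)=n$. ∎

### 4.4. The number of sheets

THEOREM 4.2. *For $n\ge n_0$ there is a number $\delta\ge e^{-\Lambda^2}$,  with $1/(2\delta)$ an integer and $1/\delta=\Lambda^{O(\sqrt n)}$, such that the following holds for standard $f$ with probability at least $1-\Lambda^{-4n}$. We have $L\le\Lambda^a$ and, for every $s_0\in[\delta,1-\delta]$, every component of $\mathcal C$ over $|s-s_0|<3\delta$ has at most $\Lambda^{O(\sqrt n)}$ sheets.*

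PROOF. Take $\delta=1/(2\lceil\Lambda^{C_5\sqrt n}\rceil)$, where $C_5$ will be chosen below. Then $\delta\ge e^{-\Lambda^2}$ once $n_0$ is large.

Write $f=g+cX_0^d$, so that $g$ and $c$ are independent. Choose a unitary matrix $V$, depending only on $c$, with $Vc=(0,\dots,0,\|c\|)^T$. Then $Vg=(F,g_n)$ has the same distribution as $g$. Introduce an independent standard Gaussian scalar $\xi$, and put $u=g_n+\xi X_0^d$. Now $F$ has the distribution $\Pr_0$, while $u$ is standard and independent of $F$. Moreover

$$Vf_s=\big(F,\ u-w(s)X_0^d\big),\qquad w(s)=\xi-(1-s)\|c\|. \tag{4.4}$$

In this proof $X_0$ always denotes the original coordinate, whichever chart is in use.

By Lemma 4.4, $F$ is tame except with probability $\sqrt n\,\Lambda^{-5n}$. Fix a tame $F$ and a corresponding family of charts. In each chart $A\le\Lambda^{O(\sqrt n)}$, by Lemma 4.2.

Put $\varepsilon=\Lambda^3\delta$, and choose a $\delta$-net of the disc $|w|\le2\Lambda^2$, with $O(\Lambda^4\delta^{-2})$ points. For a fixed chart and a fixed $w$ in this net, consider the following event.

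$(*)$ $\|u\|_\infty\le\Lambda^2$, and there is a path in $\Gamma\cap\overline{B(\tau)}$, from $B(\tau/2)$ to the boundary of $B(\tau)$, on which $|u-wX_0^d|\le\varepsilon$.

Such a path crosses each of the $j$ shells

$$\tau/2+4l\rho\le\|y\|\le\tau/2+(4l+2)\rho,\qquad l=0,\dots,j-1.$$

In each shell choose at least $\rho/\varepsilon$ points of the path whose norms differ by at least $2\varepsilon$. The balls of radius $\varepsilon$ about them are disjoint, and together they meet $\Gamma$ in area at least $\rho\varepsilon$. On these balls $|u-wX_0^d|\le\Lambda^4\varepsilon$, by (2.1). Balls belonging to different shells are at least $\rho$ apart.

Let $\mathcal T$ be the set of separated $j$-tuples from $\Gamma\cap B(2\tau)$ such that $|u-wX_0^d|\le\Lambda^4\varepsilon$ at all $j$ points. We have shown that $(*)$ implies

$$\operatorname{meas}\mathcal T\ge(\rho\varepsilon)^j. \tag{4.5}$$

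For a fixed separated tuple, the values $u(y_l)$ have covariance matrix $\big((1+\langle y_l,y_m\rangle)^d\big)$. Expansion by the binomial theorem shows that it exceeds the Gram matrix $\big(1+\langle y_l,y_m\rangle\big)$ by a positive semidefinite matrix. By tameness its eigenvalues are at least $\theta^{2j}$. The joint density of these values is thus at most $(\pi\theta^{2j})^{-j}$, and so

$$\mathbb E_u\operatorname{meas}\mathcal T\le\big(A\Lambda^8\varepsilon^2\theta^{-2j}\big)^j. \tag{4.6}$$

It follows from (4.5) and (4.6) that $(*)$ has probability at most

$$\big(A\Lambda^8\varepsilon\rho^{-1}\theta^{-2j}\big)^j\le\Lambda^{O(n)}\delta^j.$$

The sum over all charts and all $w$ in the net is at most $\Lambda^{O(n)}\delta^{j-2}$, with an implied constant independent of $C_5$. Choose $C_5$ so that this is at most $\Lambda^{-5n}$.

Together with Lemma 2.2 and Theorem 2.1, this shows that, with probability at least $1-\Lambda^{-4n}$, the system $F$ is tame, none of the events $(*)$ occurs, and

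$$\|u\|_\infty\le\Lambda^2,\qquad \|f\|_\infty\le\Lambda^2,\qquad L\le\Lambda^a.$$

Assume all this, and consider a component of $\mathcal C$ over $|s-s_0|<3\delta$. It is path connected, and by (4.4) its image in $\mathbb P^n$ lies on $\Gamma$. Choose a chart of the family in which the image meets $B(\tau/2)$. Since $|w(s_0)|\le2\Lambda^2$, some $w$ in the net is within $\delta$ of $w(s_0)$. At every point of the image in $\overline{B(\tau)}$,

$$|u-wX_0^d|=|w(s)-w|\,|X_0|^d\le2\delta(1+3\Lambda^2)\le\varepsilon.$$

As $(*)$ does not occur, the whole image lies in $B(\tau)$.

The points of the component over $s_0$ are therefore zeros in $B(\tau)$ of $G=Vf_{s_0}$. By (c) and (2.2) they are simple, with $\sigma(DG)\ge e^{-\Lambda^a}$. The first $n-1$ components of $G$ are those of $F$. Hence at most $C_4\sqrt n+1$ singular values of $DG(0)$ are less than or equal to $\Lambda^{-2}$. Since $\|G\|_\infty\le2\Lambda^2$, Lemma 4.1 applies, and bounds the number of sheets by $(C\Lambda^a)^{C_4\sqrt n+1}$. ∎

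## 5. The average cost

THEOREM 5.1. *There is an absolute constant $C$ with the following property. Let $n,d\ge2$, and let $f$ consist of $n$ independent Kostlan polynomials of degree $d$ in $n$ complex unknowns. Almost surely, the solution of* (1.1) *with $x_0=0$ converges to a simple zero $x^*$, and the method of Section* 3 *stops at a point from which Newton's method converges quadratically to $x^*$.*

*The expected number of steps is at most $(nd)^{C\sqrt n}$. The expected number of exact arithmetic operations is at most $N(nd)^{C\sqrt n}$. If $d\ge\sqrt n$, both bounds are polynomial in $N$.*

PROOF. Convergence, termination and correctness follow from Theorem 2.1 and Section 3. For $n<n_0$, (3.3) gives $\mathbb E\,S^2\le\Lambda^{O(1)}$.

Let $n\ge n_0$, and divide $[0,1]$ into $1/(2\delta)$ intervals of length $2\delta$. On the event of Theorem 4.2, Theorem 3.1 applies to each interval with $q\le\Lambda^{O(\sqrt n)}$. By (3.2), $S\le\Lambda^{O(\sqrt n)}$ on this event.

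By (3.3) and the Cauchy–Schwarz inequality, the complementary event contributes at most

$$d^{2n}\Lambda^{O(1)}\Lambda^{-2n}\le\Lambda^{O(1)}$$

to $\mathbb E\,S^2$. Thus $\mathbb E\,S^2\le\Lambda^{O(\sqrt n)}$ in all cases. The total number of operations is at most

$$NS\big(\Lambda\log(S+2)\big)^{O(1)}\le N\Lambda^{O(1)}S^2,$$

which proves both estimates.

Finally, suppose $d\ge\sqrt n$ and put $k=\lceil\sqrt n\rceil$, so that $k\le\min(n,d)$. The ratio $(n+d)/k$ is at least $2$ and at least $\sqrt{n+d}/2$. Its square is therefore at least $\sqrt{n+d}\ge\Lambda^{1/4}$. Hence

$$N\ge\binom{n+d}{k}\ge\Big(\frac{n+d}{k}\Big)^k\ge\Lambda^{\sqrt n/8}.\qquad ∎$$

Some averaging is necessary, as is shown by a variant of Nesterov's Chebyshev–Rosenbrock example (see Jarre [13]). Let

$$f_1=x_1-1,\qquad f_{i+1}=x_{i+1}-4x_i(1-x_i),\quad i=1,\dots,n-1.$$

Here $\det J=1$ everywhere, and the trajectory from the origin remains in the unit cube. It is given by $x_i=\sin^2(2^{i-1}\varphi)$, where $\varphi$ increases from $0$ to $\pi/2$.

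The last coordinate takes the values $0$ and $1$ alternately at $2^{n-1}+1$ points. A polynomial of degree $p$ in $s$ can approximate it to within $1/4$ at no more than $p+1$ consecutive points of this kind. Any method which represents the trajectory to this accuracy by polynomial pieces of degree $p$ must therefore take at least $2^{n-1}/(p+1)$ steps.

## 6. Conclusion

For Gaussian systems of equal degrees, the zero at the end of the Newton trajectory from the origin can be reached at an average cost which does not contain the Bézout number as a factor. The proof uses two features of the problem. The first integrals of (1.1) make the curve which carries the trajectory independent of the function which drives it. A method of high order then lets the distance to a singularity enter the cost only through its logarithm.

Theorem 4.2 treats all the branches at once. In doing so it compares probabilities of the order of $\Lambda^{-k^2}$ with a number $\Lambda^{O(n)}$ of possible locations, and this is the source of the exponent $\sqrt n$. A polynomial bound for small degrees would appear to need an argument which distinguishes the branch through the starting point from the rest.
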